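\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\newcommand{\VV}{\mathcal V}
\newcommand{\NN}{\mathcal N}
\newcommand{\e}{\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{A Universal $2/d$ Law for the Regrets of\\ Continuous Noisy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy optimization algorithm can be scored by its last recommendation (Simple Regret), by its best search point (Approximate Simple Regret), or by its best window of recommendations (Robust Simple Regret). The last two scores give first hitting times, but they are known to overrate some algorithms.

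We determine exactly how much they overrate the optimal rate, on every class of smooth strongly convex functions that is closed under mixtures, limits, offsets and rigid motions. In dimension $d$, the optimal slope of the Approximate Simple Regret is that of the Simple Regret minus $2/d$. For the Robust Simple Regret with windows of length $n^\alpha$, the gap is $2(1-\alpha)/d$. Thus polylogarithmic windows correct nothing, while a window covering half of the run gives a non-increasing regret with the right optimal slope.

The proof does not need to know any of these slopes. It converts an arbitrary algorithm that returns $m$ points, one of them good, into an algorithm that returns a single point. The regret grows by a factor $m^{2/d+o(1)}$ and the budget by a polylogarithmic factor, uniformly in $d$. In particular, for $d\ge\log n$, visiting a good point is as hard as recommending one, up to polylogarithmic factors.
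\end{abstract}

\section{Introduction}

A noisy optimization algorithm produces two sequences: the \emph{search points}, where it evaluates the objective function, and the \emph{recommendations}, which are its estimates of the optimum. Theory mostly scores the last recommendation, through the \emph{Simple Regret} ($SR$). Test beds such as Bbob/Coco record the time needed to reach a target \cite{coco}. They need a non-increasing score, and a common choice is the true fitness of the best search point so far.

Astete-Morales, Cauwet and Teytaud \cite{act} named this score the \emph{Approximate Simple Regret} ($ASR$). They compared it with $SR$, and with a windowed variant called \emph{Robust Simple Regret} ($RSR$), on several algorithms. Random search gains a factor $n^{-2/d}$ after $n$ evaluations when it is scored by $ASR$. Under a convergence assumption, so does an Evolution Strategy that evaluates extra offspring and ignores their values. The same gains can be had for $RSR$. They left open the problem of finding a regret of this kind whose rates agree with those of $SR$. Their examples also raise a more basic question: how large can the gain be?

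The classical lower bounds \cite{chen,pt,shamir,akhavan,zhang} do not answer it, because they concern a single output point. An algorithm with $ASR$ at most $\e$ need not know which of its $n$ search points is good, and resampling them all costs about $n/\e^2$ evaluations. Nor is it clear that the gain should stop at $n^{-2/d}$. If an algorithm could confine its uncertainty about the optimum to a line, then $n$ guesses would gain $n^{-2}$. If it could confine it to two points, then two guesses would remove the error altogether.

We show that the gain is exactly $n^{-2/d+o(1)}$ on every class of smooth strongly convex functions with a few natural closure properties. This follows from a reduction between algorithms (Theorem~\ref{thm:list}), which applies whether or not the optimal rate of the class is known and loses no power of the dimension. The reduction also gives the optimal slope of $RSR$ for every window exponent. On these classes, it solves the problem of \cite{act} in the sense of optimal slopes.

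The closest statistical work is on \emph{list estimation}, where $m$ estimates are scored by the best one. The exponent $2/d$ appears there for a given observation model, under conditions on its densities \cite{zlatanov}, and minimax lower bounds for parametric models are studied in \cite{listlb}. Here the observations are chosen adaptively, the class may be infinite-dimensional, and nothing is assumed about posterior distributions.

Our proof borrows three ideas. Hiding an instance among random ones, in order to dispense with a few bits of advice, comes from the study of help bits \cite{nrs,beigi}. Small-ball probabilities of sums are handled by Fourier analysis, as in Hal\'asz \cite{halasz}. Finally, a short message says little about most of many independent variables, a fact used in the same way by Raz \cite{raz}.

\section{Framework and Regrets}

This section defines the function classes and the regrets, and then states the general result from which the others follow.

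\subsection{Continuous Noisy Optimization}

An evaluation of $F:\R^d\to\R$ at $x$ returns $F(x)+w$, where $w\sim\NN(0,\vartheta^2)$ is independent of the past. The level $\vartheta>0$ is known and arbitrary. An algorithm chooses its search points $x_n\in\R^d$ and its recommendations $\tilde x_n\in\R^d$ as measurable functions of a random seed and of the values observed so far. Only evaluations are counted.

\begin{definition}
Let $\kappa\ge1$. A nonempty class $\FF$ of functions on $\R^d$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] every $F\in\FF$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient;
\item[(A2)] $\FF$ is closed under convex combinations and pointwise limits;
\item[(A3)] if $F\in\FF$, then $x\mapsto F(Ux+z)+c$ is in $\FF$ for every orthogonal matrix $U$, every $z\in\R^d$ and every $c\in\R$.
\end{itemize}
\end{definition}

The class of all functions satisfying (A1) is admissible. It remains so under a H\"older condition of any order, in operator or Frobenius norm, or under uniform bounds on all derivatives of order at least two, as for analytic and Gevrey classes.

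We write $x^*$ for the optimum of $F$ and $\Reg_F(x)=F(x)-F(x^*)$. Algorithms are tested on $\FF_1=\{F\in\FF:\|x^*\|\le1\}$. By (A1),
\begin{equation}\label{eq:basic}
\tfrac12\|x-x^*\|^2\le\Reg_F(x)\le\min\left\{\tfrac\kappa2\|x-x^*\|^2,\ \tfrac12\|\nabla F(x)\|^2\right\}.
\end{equation}

\subsection{Simple Regret and variants}

Following \cite{act}, let
\[
SR_n=\Reg_F(\tilde x_n),\qquad ASR_n=\min_{t\le n}\Reg_F(x_t),\qquad
RSR_n=\min_{t\le n}\ \max_{t-g(t)<t'\le t}SR_{t'}.
\]
The window length $g(t)\in\{1,\dots,t\}$ is polylogarithmic in \cite{act}. We say that $g$ has \emph{exponent} $\alpha\in[0,1]$ if $\log g(t)/\log t\to\alpha$ and $g(t)\le\lceil t/2\rceil$ for all large $t$.

The \emph{slope} of a regret $X$ is $s(X)=\limsup_n\log X_n/\log n$. The \emph{optimal slope} on $\FF$ is
\[
s^*(X)=\inf\{s:\text{some algorithm has $s(X)\le s$ a.s.\ on every $F\in\FF_1$}\}.
\]
It lies in $[-\infty,0]$. No uniformity in $F$ is required.

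\subsection{General result: a list of $m$ points is worth a factor $m^{-2/d}$}

Both $ASR$ and $RSR$ let an algorithm submit many guesses and be scored on the best one. The next definition isolates this feature.

\begin{definition}
An \emph{$(n,m,\e)$-algorithm} for a set of functions makes $n$ evaluations and returns a list of $m$ points. For every $F$ in the set, with probability at least $1/2$, some point of the list has regret at most $\e$.
\end{definition}

For a large absolute constant $C$, put
\[
\ell=1+\log m,\qquad \Lambda=C\kappa^2\ell^5,\qquad L=\Lambda^{6+2\log_2(1+(\log m)/d)}.
\]
For fixed $\kappa$, we have $L=m^{o(1)}$ uniformly in $d$. If $d\ge\log m$, then $L\le\Lambda^8$.

\begin{theorem}[Lists and recommendations]\label{thm:list}
Let $\FF$ be admissible, let $n,m\ge1$ and $\e>0$.
\begin{itemize}
\item[(a)] If $\FF_1$ has an $(n,1,\e)$-algorithm, then it has an $(n,m,9\kappa m^{-2/d}\e)$-algorithm.
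\item[(b)] Let $\e,\delta\in(0,1/2]$. If $\FF_1$ has an $(n,m,\e)$-algorithm, then some algorithm makes at most
\[
\Lambda\, n\log^2\frac{\kappa}{\e\delta}
\]
evaluations and returns a single point $\tilde x$ such that, for every $F\in\FF_1$,
\[
\PP\left(\Reg_F(\tilde x)\le L\,m^{2/d}\e\right)\ge1-\delta.
\]
\item[(c)] The conclusion of (b) still holds if, for some $F_0\in\FF$ with optimum $0$, there is an $(n,m,\e)$-algorithm only for
\[
\VV=\left\{(1-\lambda)F_0+\lambda H:\ 0\le\lambda\le\tfrac2\Lambda,\ H\in\FF,\ |H(0)|\le1,\ \|\nabla H(0)\|\le2\kappa\right\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
A ball of radius $\sqrt{2\e}$ can be covered by $m$ balls of radius $3m^{-1/d}\sqrt{2\e}$. Cover the ball around the recommendation in this way and return the centers. Then Eq.~\eqref{eq:basic} gives (a). For (b) and (c), see the supplementary material.
\end{proof}

Part (a) is the extra-offspring idea of \cite{act}. The new content is the converse.

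\begin{remark}[Idea of the proof]
We run the list algorithm on a mixture of polylogarithmically many rotated and randomly weighted functions, one of which is the unknown. A short list for the optimum gives a short list for the sum of their gradients. The posterior law of that sum is then unusually concentrated, so most summands have a large Fourier coefficient at a common high frequency. This frequency carries only $O(\ell)$ bits, so it is nearly independent of a typical summand. Each run therefore reveals a random linear form of the unknown gradient modulo $2\pi$, with fair probability. Polylogarithmically many runs locate the gradient, and gradient descent locates the optimum.
\end{remark}

\begin{remark}[Bounded domains]\label{rem:domain}
If the list algorithm in (b) evaluates only in the ball of radius $R$ about $0$, then the new algorithm evaluates only in the ball of radius $R+3$. This is the relevant form for classes of quadratic functions, which unrestricted search points make trivial.
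\end{remark}

Slopes are defined function by function, whereas Theorem~\ref{thm:list} starts from a uniform guarantee. Part (c) and Baire's theorem connect the two.

\begin{proposition}\label{prop:slope}
Let $\FF$ be admissible and $\mu\ge0$. Suppose that, for each $n$, an algorithm computes a list $\mathcal L_n$ of at most $n^{\mu+o(1)}$ points from its first $n$ evaluations. Suppose that $\min_{x\in\mathcal L_n}\Reg_F(x)$ has slope at most $s$ a.s.\ on every $F\in\FF_1$. Then $s^*(SR)\le s+2\mu/d$.
\end{proposition}

\begin{proof} See the supplementary material. \end{proof}

\section{Approximate Simple Regret}

\subsection{Fixed dimension: $s^*(ASR)=s^*(SR)-2/d$}

\begin{theorem}\label{thm:asr}
On every admissible class, $s^*(ASR)=s^*(SR)-2/d$.
\end{theorem}

\begin{proof}
The first $n$ search points form a list. Proposition~\ref{prop:slope} with $\mu=1$ gives $s^*(SR)\le s^*(ASR)+2/d$.

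Conversely, let $s>s^*(SR)$. There is an algorithm $A$ such that, on every $F\in\FF_1$, a.s.\ for all large $i$, the optimum lies in the ball
\begin{equation}\label{eq:ball}
B_i=\{x:\|x-\tilde x_{2^i}\|^2\le2\cdot2^{is}\}.
\end{equation}
After the $2^i$-th evaluation of $A$, evaluate the centers of $2^i$ balls covering $B_i$, as in Theorem~\ref{thm:list}(a), and discard the values. At most $3\cdot2^i$ evaluations have then been made, and the $ASR$ is at most $9\kappa\,2^{i(s-2/d)}$. Hence $s^*(ASR)\le s-2/d$.
\end{proof}

\subsection{All dimensions: the gap closes at $d=\log n$}

For $m=n$ and $d\ge\log n$, we have $m^{2/d}\le e^2$. Theorem~\ref{thm:list}(b) then gives the following.

\begin{corollary}\label{cor:high}
Let $\FF$ be admissible, $d\ge\log n$ and $\e,\delta\in(0,1/2]$. Put $\Lambda=C\kappa^2(1+\log n)^5$. Suppose that some algorithm has $ASR_n\le\e$ with probability at least $1/2$ on every $F\in\FF_1$. Then some algorithm has $SR\le e^2\Lambda^8\e$ with probability at least $1-\delta$ on every $F\in\FF_1$, after at most $\Lambda n\log^2(\kappa/(\e\delta))$ evaluations.
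\end{corollary}

When the minimax $SR$ of a class is known, we obtain its minimax $ASR$, including the dependence on $d$. For example, fix $\beta>2$ and $\vartheta=1$, and let $k=\lceil\beta\rceil-1$. Let $\FF$ consist of the $C^k$ functions that satisfy (A1) with $\kappa=3$ and
\[
\|D^kF(x)-D^kF(y)\|_{\rm op}\le\|x-y\|^{\beta-k}.
\]
Zhang et al.\ \cite[Theorem 3.2]{zhang}, matching an upper bound of \cite{akhavan}, prove the following for all $n$ and $d$. The minimax value of $\E\,SR_n$ on $\FF_1$ equals
\[
\psi(n,d)=\min\{1,(d^2/n)^{(\beta-1)/\beta}\}
\]
up to factors depending only on $\beta$.

\begin{corollary}
For this class, let $ASR_n^*$ be the infimum of the $\e$ such that some algorithm has $\PP(ASR_n\le\e)\ge1/2$ on all of $\FF_1$. As $n\to\infty$, uniformly in $d$,
\[
ASR^*_n=\psi(n,d)\,n^{-2/d+o(1)}.
\]
\end{corollary}

\begin{proof}
For the upper bound, spend half of the budget on a minimax algorithm and apply Markov's inequality. Spend the other half on the list of Theorem~\ref{thm:list}(a).

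For the lower bound, let $\e=\max\{2ASR_n^*,n^{-3}\}$. We may assume $\e\le1/2$. Apply Theorem~\ref{thm:list}(b) with $m=n$ and $\delta=\e$, and project the output on the unit ball. By Eq.~\eqref{eq:basic}, projection multiplies the regret by at most $\kappa$ and caps it at $2\kappa$. So $n^{1+o(1)}$ evaluations give an expected $SR$ of at most $3\kappa Ln^{2/d}\e$. Hence $\e\ge\psi(n,d)n^{-2/d-o(1)}$. This exceeds $n^{-3}$ for large $n$, so $\e=2ASR_n^*$.
\end{proof}

\section{Robust Simple Regret}

\subsection{Windows of exponent $\alpha$: the gap is $2(1-\alpha)/d$}

\begin{theorem}\label{thm:rsr}
On every admissible class, and for every window of exponent $\alpha$,
\[
s^*(RSR)=s^*(SR)-\frac{2(1-\alpha)}d.
\]
\end{theorem}

\begin{proof}
Let $g_i^-$ and $g_i^+$ be the minimum and the maximum of $g$ on $[2^i,2^{i+1})$. Both are $2^{i(\alpha+o(1))}$.

Given $n$, for each $i$ with $2^i\le n$, mark the positive multiples of $g_i^-$ that are at most $\min\{n,2^{i+1}\}$. This marks at most $n^{1-\alpha+o(1)}$ times. Every window $(t-g(t),t]$ with $t\le n$ contains a marked time. So one of the recommendations made at marked times has regret at most $RSR_n$. Proposition~\ref{prop:slope} with $\mu=1-\alpha$ gives $s^*(SR)\le s^*(RSR)+2(1-\alpha)/d$.

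Conversely, take $s>s^*(SR)$, and $A$ and $B_i$ as in Eq.~\eqref{eq:ball}. Keep the search points of $A$. For large $i$ we have $m_i=\lfloor2^i/g_i^+\rfloor\ge1$. Cover $B_i$ by $m_i$ balls. During the times $[2^i,2^{i+1})$, recommend each center $g_i^+$ times in a row. The best center fills a whole window, so $RSR_{2^{i+1}}\le9\kappa\,m_i^{-2/d}2^{is}$. Since $m_i=2^{i(1-\alpha+o(1))}$, the slope is at most $s-2(1-\alpha)/d$.
\end{proof}

\subsection{A non-increasing regret with the optimal slope of $SR$}

Take $g(t)=\lceil t/2\rceil$, so that
\[
RSR_n=\min_{t\le n}\ \max_{t/2<t'\le t}SR_{t'}.
\]
This regret is non-increasing, so it has first hitting times. It never underrates an algorithm, because the term $t=n$ gives $s(RSR)\le s(SR)$. By Theorem~\ref{thm:rsr}, no algorithm can reach, throughout an admissible class, a slope better than $s^*(SR)$. When $s^*(SR)$ is finite, every window of exponent $\alpha<1$ fails this last property.

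\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}\toprule
Regret & Window & Number of guesses & Optimal slope (a.s.)\\ \midrule
$SR$ & & $1$ & $s^*$\\
$ASR$ & & $n$ & $s^*-2/d$\\
$RSR$ & polylogarithmic & $n^{1-o(1)}$ & $s^*-2/d$\\
$RSR$ & $t^{\alpha+o(1)}$ & $n^{1-\alpha+o(1)}$ & $s^*-2(1-\alpha)/d$\\
$RSR$ & $\lceil t/2\rceil$ & $O(\log n)$ & $s^*$\\ \bottomrule
\end{tabular}
\caption{\label{tab}Optimal slopes on an arbitrary admissible class, with $s^*=s^*(SR)$.}
\end{table}

\section{Conclusion}

On an admissible class, the optimal slope of any one of the three regrets determines the other two, as Table~\ref{tab} shows.

{\bf Approximations of $SR$.} Scattering points around the recommendation is the best way to exploit $ASR$, at the level of slopes. A slope reached throughout a class for $ASR$ therefore certifies that the same slope plus $2/d$ can be approached for $SR$. In dimension at least $\log n$, the correction is only polylogarithmic. In fixed dimension, nearly linear windows remove it and shorter ones do not.

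{\bf Simple Regret.} These statements compare what can be achieved under each regret. A particular algorithm may still have a good $ASR$ or $RSR$ and poor recommendations. The algorithm that Theorem~\ref{thm:list} builds from it is economical in evaluations, but it uses posterior distributions and a minimax theorem, and we make no claim about its running time.

{\bf Further work.} In fixed dimension, $L=(\log m)^{O(\log\log m)}$, and we do not know whether a constant suffices. The proof uses Gaussian noise to simulate evaluations of mixtures, and a bounded condition number to pass between optima and gradients. Other noise laws, and classes that are not closed under mixtures, are not covered.

\section*{Supplementary material}

We give $\FF$ the topology of locally uniform convergence. By (A2), it is a complete metrizable space. Since the gradients are uniformly Lipschitz, they converge locally uniformly whenever the functions do. So $\nabla F(x)$, $x^*$ and $\Reg_F(x)$ are continuous in $F$. By the Arzel\`a--Ascoli theorem, a closed subset of $\FF$ on which $F(0)$ and $\nabla F(0)$ are bounded is compact.

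\begin{lemma}[Semicontinuity]\label{lem:usc}
Fix an algorithm with finitely many evaluations and output $O$. Let $h(O,F)$ be measurable in $O$ and continuous in $F$. Then $F\mapsto\PP_F(h(O,F)\ge0)$ is upper semicontinuous.
\end{lemma}

\begin{proof}
Let $F_j\to F$. Given the seed, the density of the observed values is a product of Gaussian densities, and it converges pointwise. By Scheff\'e's lemma, the law of $O$ under $F_j$ converges in total variation to its law under $F$. Moreover $\limsup_j\mathbf 1\{h(O,F_j)\ge0\}\le\mathbf 1\{h(O,F)\ge0\}$. The reverse Fatou lemma concludes.
\end{proof}

\subsection*{Setting for Theorem~\ref{thm:list}(b) and (c)}

By (A3), $\FF$ contains a function $F_0$ with optimum $0$. Every $F\in\VV$ has $\|x^*\|\le\|\nabla F(0)\|\le4\kappa/\Lambda\le1$. Thus $\VV\subset\FF_1$, and (b) follows from (c).

From now on, $A$ is an $(n,m,\e)$-algorithm for $\VV$. Put
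\[
p=\frac1{16\ell},\qquad k=\lceil C_0\ell^3\rceil.
\]
The absolute constant $C_0$ is chosen large first, and then $C$ is chosen large in terms of $C_0$.

\begin{lemma}[Scales]\label{lem:scales}
There are an integer $J$ with $1\le J\le1+\log_2(1+(\log m)/d)$ and a number $0<\lambda_1\le1/\Lambda$ such that, with $\lambda_{j+1}=\lambda_j^2$ and $M_j=(\Lambda\lambda_j)^{-d}$,
\[
M_j\ge1,\qquad \prod_{j=1}^JM_j=m,\qquad \lambda_{J+1}\ge\Lambda^{-(J+2)}m^{-1/d}.
\]
In particular $J\le2\ell$, and $J\ge2$ implies $d\le\ell$.
\end{lemma}

\begin{proof}
Let $J\ge1$ be the largest integer with $\Lambda^{2^J-1-J}\le m^{1/d}$. Then $2^{J-1}-1\le2^J-1-J\le(\log m)/d$, which is the bound on $J$. Define $\lambda_1$ by
\[
\lambda_1^{-(2^J-1)}=\Lambda^Jm^{1/d}.
\]
The choice of $J$ gives $\lambda_1\le\Lambda^{-1}$, and its maximality gives $\lambda_1\ge\Lambda^{-2}$. The claims follow from $\prod_{j\le J}\lambda_j=\lambda_1^{2^J-1}$ and $\lambda_{J+1}=\lambda_1^{2^J}$.
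\end{proof}

Let $r_{\min}=\Lambda^{J+2}m^{1/d}\sqrt\e$. For the next three lemmas, fix $r\in[r_{\min},\kappa]$ and a Borel probability measure $\pi$ on the compact set
\[
K_r=\{f\in\FF:f(0)=0,\ \|\nabla f(0)\|\le r\}.
\]
The aim is to estimate $\nabla f(0)$ within $r/(6\kappa)$ when $f\sim\pi$.

\begin{definition}[Random mixture]
Let $\rho=r/(12\kappa^2)$. A \emph{block} $Z=(f,y,U,t)$ has four independent components: $f\sim\pi$, $y$ uniform in the ball of radius $\rho$ about $0$, $U$ a uniform orthogonal matrix, and $t$ uniform in $[1,2]$. Given independent blocks $Z_1,\dots,Z_k$, the \emph{random mixture} is
\[
H(x)=\frac{\sum_it_if_i(y_i+U_i^\top x)}{\sum_it_i}.
\]
\end{definition}

By (A1)--(A3), we have $H\in\FF$, $|H(0)|\le1$ and $\|\nabla H(0)\|\le2r$. Translating $H$ by $z$ amounts to translating each $y_i$ by a vector of norm $\|z\|$. For $\|z\|\le\rho$, this changes the law of $y_i$ by at most $1-(1-\|z\|/\rho)^d\le d\|z\|/\rho$ in total variation. Hence, for every fixed $z$,
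\begin{equation}\label{eq:tv}
d_{TV}\big(\text{law of }H(\cdot-z),\ \text{law of }H\big)\le kd\|z\|/\rho.
\end{equation}

\subsection*{From a list for the optimum to a list for a gradient}

\begin{lemma}[Choice of a scale]\label{lem:zoom}
There are an integer $1\le M\le m$, a number $a>0$ with
\begin{equation}\label{eq:aM}
aM^{1/d}\le48\kappa r/\Lambda,
\end{equation}
and an algorithm $A'$ with the following property. It makes $n$ evaluations of the random mixture $H$ and returns $M$ vectors. With probability at least $p$, over $H$ and the run, one of them is within distance $a$ of $\nabla H(0)$.
\end{lemma}

\begin{proof}
Let $H_1,\dots,H_J$ be independent random mixtures. We have $\sum_{j=1}^J\lambda_j\le2\lambda_1\le2/\Lambda$, so $\lambda_0=1-\sum_{j=1}^J\lambda_j\ge1/2$. For $1\le j\le J+1$, put
\[
Q_j=\lambda_0F_0+\sum_{1\le l<j}\lambda_lH_l,\qquad z_j=\arg\min Q_j.
\]
Each $Q_j$ is $\frac12$-strongly convex with a $\kappa$-Lipschitz gradient. Also $z_1=0$ and $Q_{J+1}\in\VV$.

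We have $\|z_j\|\le2\|\nabla Q_j(0)\|\le8\lambda_1r$, so $\|\nabla H_j(z_j)\|\le2r+8\kappa\lambda_1r\le4r$. Therefore
\begin{equation}\label{eq:step}
\|z_{j+1}-z_j\|\le2\|\nabla Q_{j+1}(z_j)\|=2\lambda_j\|\nabla H_j(z_j)\|\le8\lambda_jr.
\end{equation}

Run $A$ on $Q_{J+1}$. Let $I_j$ be the set of points $x$ of its list such that $\|x-z_l\|\le16\lambda_lr$ for all $1\le l\le j$. These sets decrease with $j$. With probability at least $1/2$, some point of the list satisfies
\[
\|x-z_{J+1}\|\le\sqrt{2\e}\le2\lambda_{J+1}r,
\]
where we used $r\ge r_{\min}$. By Eq.~\eqref{eq:step}, this point belongs to $I_{J+1}$. In that case
\[
\prod_{j=1}^J\frac{|I_{j+1}|}{|I_j|}\ge\frac1m=\prod_{j=1}^J\frac1{M_j}.
\]
So there is a fixed $j\le J$ such that $|I_{j+1}|\ge|I_j|/M_j>0$ with probability at least $1/(2J)$.

Let $M=\lceil M_j\rceil$ and $a=24\kappa\lambda_jr$. Then $M\le m$, and $M\le2M_j$ gives Eq.~\eqref{eq:aM}. Draw $M$ independent uniform points from $I_j$, or take the origin if $I_j$ is empty. For each drawn point $x$, return
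\[
v(x)=-\nabla Q_j(x)/\lambda_j.
\]
With probability at least $(1-e^{-1})/(2J)\ge2p$, some drawn point $x$ lies in $I_{j+1}$. Since $\nabla Q_j(z_{j+1})=-\lambda_j\nabla H_j(z_{j+1})$, this point satisfies
\[
\|v(x)-\nabla H_j(z_j)\|\le\frac{\kappa\|x-z_{j+1}\|}{\lambda_j}+\kappa\|z_{j+1}-z_j\|\le16\kappa\lambda_jr+8\kappa\lambda_jr=a.
\]

We now define $A'$. It draws $H_l$ for all $l\ne j$, which determines $Q_j$ and $z_1,\dots,z_j$. It sets $H_j=H(\cdot-z_j)$, where $H$ is the unknown mixture, and runs the procedure above. This needs only evaluations of $H_j$. Indeed, to simulate an evaluation of $Q_{J+1}$, multiply an evaluation of $H_j$ by $\lambda_j$, then add the known terms and an independent $\NN(0,(1-\lambda_j^2)\vartheta^2)$ variable.

If $j=1$, there is no shift. If $j\ge2$, then $d\le\ell$. Conditionally on the other mixtures, Eq.~\eqref{eq:tv} shows that the shift changes the law of $H_j$ by at most
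\[
8kd\lambda_1r/\rho\le96\kappa^2k\ell/\Lambda\le p.
\]
As $\nabla H_j(z_j)=\nabla H(0)$, the algorithm $A'$ succeeds with probability at least $2p-p$.
\end{proof}

\subsection*{From a list for a sum to the phase of one summand}

Put
\[
q=\frac p{16M},\qquad b=\frac{q^{1/d}}2,\qquad T=1+\sqrt{2\log(1/q)},\qquad\sigma=150\,Tka.
\]
Since $M\le m$, we have $\log(4/q)\le7\ell$ and $T\le5\sqrt\ell$. Let $\gamma$ be the law $\NN(0,\sigma^{-2}I_d)$. Define
\[
u_i=t_iU_i\nabla f_i(y_i),\qquad S=\sum_iu_i=\Big(\sum_it_i\Big)\nabla H(0).
\]
Algorithm~\ref{alg:round} describes one \emph{round}. We denote by $W$ the event that $A'$ succeeds in that round, so that $\PP(W)\ge p$.

\begin{algorithm}[ht]
\caption{\label{alg:round}One round, on the blocks $Z_1,\dots,Z_k$.}
\begin{enumerate}
\item Run $A'$. When it asks for $x$, evaluate each $f_i$ separately at $y_i+U_i^\top x$. Average these noisy values with weights $t_i/\sum_lt_l$. Add independent Gaussian noise to bring the variance up to $\vartheta^2$, and give the result to $A'$.
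\item Let $\DD$ consist of all $(y_i,U_i,t_i)$, the seed of $A'$, the added noises, and the $kn$ separate noisy values. Under the model in which the $f_i$ are independent with law $\pi$, compute
\[
\varphi_i(\xi)=\E\big[e^{\mathrm i\langle\xi,u_i\rangle}\,\big|\,\DD\big]
\]
and
\[
\Xi=\Big\{\xi\in\R^d:\ \prod_i|\varphi_i(\xi)|\ge q,\quad b\sqrt d\le\sigma\|\xi\|\le T\sqrt d\Big\}.
\]
\item If $\gamma(\Xi)\ge q$, draw $\xi$ from $\gamma$ conditioned on $\Xi$, with fresh randomness. Otherwise set $\xi=0$.
\item Return the list of $A'$, the frequency $\xi$, and the phases $\theta_i=\arg\varphi_i(\xi)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[A nearly independent frequency]\label{lem:phase}
In one round, $\PP(\xi\ne0)\ge p/2$. Moreover, with $V=(\xi,\mathbf 1_W)$ and $I$ denoting mutual information, there is a fixed index $i$ such that
\[
I(V;Z_i)+\E\big[1-\cos(\langle\xi,u_i\rangle-\theta_i)\big]\le\eta:=14\ell/k.
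\]
\end{lemma}

\begin{proof}
The search points are functions of $\DD$. So the likelihood of the $kn$ values is a product of $k$ factors, the $i$-th of which depends on the functions only through $f_i$. Hence $f_1,\dots,f_k$ are independent given $\DD$, and so are $u_1,\dots,u_k$.

With probability at least $p/2$, we have $\PP(W\mid\DD)\ge p/2$. Fix such a $\DD$. Multiply the $M$ vectors of the list by $\sum_it_i\le2k$. One of the resulting vectors, say $c$, satisfies $\PP(\|S-c\|\le2ka\mid\DD)\ge p/(2M)$. As $\sigma\ge2ka$,
\begin{align*}
\int\prod_i|\varphi_i|\,d\gamma
&\ge\Big|\int e^{-\mathrm i\langle\xi,c\rangle}\prod_i\varphi_i(\xi)\,d\gamma(\xi)\Big|\\
&=\E\big[e^{-\|S-c\|^2/(2\sigma^2)}\,\big|\,\DD\big]\ \ge\ \frac{e^{-1/2}p}{2M}\ \ge\ 4q.
\end{align*}
It follows that $\gamma(\prod_i|\varphi_i|\ge q)\ge3q$. The standard tail bounds for the norm of a Gaussian vector give
\[
\gamma(\sigma\|\xi\|<b\sqrt d)\le(b\sqrt e)^d\le q,\qquad
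\gamma(\sigma\|\xi\|>T\sqrt d)\le e^{-(T-1)^2/2}=q.
\]
So $\gamma(\Xi)\ge q$, which proves the first claim.

Given $\DD$ and all the blocks, the law of $\xi$ has density at most $2/q$ with respect to the fixed probability measure $(\gamma+\delta_0)/2$. Hence $I(\xi;Z_1,\dots,Z_k)\le\log(2/q)$. The bit $\mathbf 1_W$ adds at most $\log2$. Since the blocks are independent,
\[
\sum_iI(V;Z_i)\le I(V;Z_1,\dots,Z_k)\le\log(4/q)\le7\ell.
\]
Given $\DD$, the frequency $\xi$ is independent of the $f_i$. Therefore
\[
\E\big[1-\cos(\langle\xi,u_i\rangle-\theta_i)\,\big|\,\DD,\xi\big]=1-|\varphi_i(\xi)|\le-\log|\varphi_i(\xi)|.
\]
The sum over $i$ of the right-hand side is at most $\log(1/q)\le7\ell$, including when $\xi=0$. Add the two bounds and average over $i$.
\end{proof}

\subsection*{From phases to the gradient}

\begin{lemma}[Decoding]\label{lem:decode}
Some algorithm makes at most $2kn$ evaluations of $f\sim\pi$ and returns a vector $\hat v$ such that $\|\hat v-\nabla f(0)\|<r/(6\kappa)$ with probability at least $0.9$.
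\end{lemma}

\begin{proof}
Let $i$ be the index of Lemma~\ref{lem:phase}. Draw $y$ once, uniformly in the ball of radius $\rho$. Put $Y=(f,y)$ and $G=\nabla f(y)$. We run several rounds with $(f_i,y_i)=Y$, drawing everything else afresh each time. Each round costs $n$ evaluations of $f$ and has the law studied in Lemma~\ref{lem:phase}. Given $Y$, the rounds are independent and identically distributed.

In a round, put $\zeta=t_iU_i^\top\xi$, so that $\langle\xi,u_i\rangle=\langle\zeta,G\rangle$. Write $[h]$ for the distance from $h\in\R$ to $2\pi\mathbb Z$.

{\bf Typical instances.} Let $\nu$ be the product of the marginal laws of $V$, $U_i$ and $t_i$. Let $\tau(Y)$ be the total variation distance between $\nu$ and the law of $(V,U_i,t_i)$ given $Y$. Let
\[
\tau'(Y)=\PP\big([\langle\zeta,G\rangle-\theta_i]>1/8\,\big|\,Y\big).
\]
By Lemma~\ref{lem:phase} and Pinsker's inequality, $\E\tau\le\sqrt{\eta/2}$. Since $1-\cos(1/8)\ge1/130$, we also have $\E\tau'\le130\eta$. For large $C_0$, the sum of these bounds is at most $p/2000$. So, with probability at least $0.95$,
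\begin{equation}\label{eq:typical}
\tau(Y)+\tau'(Y)\le p/100.
\end{equation}
We fix such a $Y$ and condition on it.

{\bf Candidates.} Run $\lceil5/p\rceil$ rounds. From each vector $v'$ returned by $A'$ in one of them, form the candidate
\[
v=\frac1{t_i}U_i^\top\Big(\big(\textstyle\sum_lt_l\big)v'-\sum_{l\ne i}u_l\Big).
\]
This can be computed, because the other blocks were drawn by the algorithm. If $W$ occurs in a round, one of its candidates is within $2ka$ of $G$. By Eq.~\eqref{eq:typical}, $\PP(W\mid Y)\ge0.99p$. So such a candidate exists with probability at least $1-e^{-4.95}\ge0.99$. There are at most $6M/p\le1/q$ candidates.

{\bf A test.} A fixed vector $v$ \emph{passes} a round if $\xi\ne0$ and $[\langle\zeta,v\rangle-\theta_i]\le1/4$. Put $\Delta=v-G$ and $p'=\nu(\xi\ne0)\ge p/2$. Under $\nu$ and given $\xi\ne0$, the vector $U_i^\top\xi$ has a uniform direction and a norm between $b\sqrt d/\sigma$ and $T\sqrt d/\sigma$. It is independent of $t_i$.

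Suppose first that $\|\Delta\|\le2ka$. Under $\nu$ and given $\xi\neq0$,
\[
\E\langle\zeta,\Delta\rangle^2\le4T^2\|\Delta\|^2/\sigma^2\le16/150^2.
\]
So $|\langle\zeta,\Delta\rangle|\le1/8$ with conditional probability at least $0.95$. By Eq.~\eqref{eq:typical},
\begin{equation}\label{eq:near}
\PP(v\text{ passes}\mid Y)\ge0.95p'-p/100.
\end{equation}

Suppose next that $\|\Delta\|>130\sigma/b$, and let $h=\langle U_i^\top\xi,\Delta\rangle$. A uniform unit vector $\omega$ satisfies $\PP(|\omega_1|\le z)\le z\sqrt d$ for all $z\ge0$ and $d\ge1$. So, under $\nu$ and given $\xi\ne0$,
\[
\PP(|h|<2\pi)\le\frac{2\pi\sigma}{b\|\Delta\|}\le\frac1{20}.
\]
If $|h|\ge2\pi$, then $t_ih$ is uniform on an interval of length $|h|$, which is covered by at most $|h|/\pi$ intervals of length $2\pi$. Hence $[t_ih]\le3/8$ with probability at most $3/(4\pi)\le1/4$. If $v$ passes and $[\langle\zeta,G\rangle-\theta_i]\le1/8$, then $[t_ih]\le3/8$. By Eq.~\eqref{eq:typical},
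\begin{equation}\label{eq:far}
\PP(v\text{ passes}\mid Y)\le0.3p'+p/100.
\end{equation}

{\bf Selection.} Run $k$ new rounds, and let $\hat v$ be a candidate that passes most often. The bounds \eqref{eq:near} and \eqref{eq:far} differ by at least $0.3p$. By Hoeffding's inequality, the pass frequencies of all candidates are within $p/10$ of their means, except with probability
\[
2q^{-1}e^{-kp^2/50}\le0.01
\]
for large $C_0$. Altogether, with probability at least $0.93$,
\[
\|\hat v-G\|\le\frac{130\sigma}b=39000\,Tka\,q^{-1/d}\le C_1\ell^5aM^{1/d},
\]
where $C_1$ depends only on $C_0$. Here we used $q^{-1/d}\le256\,\ell M^{1/d}$. By Eq.~\eqref{eq:aM}, the right-hand side is at most $48C_1r/(C\kappa)$, which is less than $r/(12\kappa)$ for large $C$. Finally, $\|G-\nabla f(0)\|\le\kappa\rho=r/(12\kappa)$. The number of rounds is $\lceil5/p\rceil+k\le2k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:list}(b) and (c), and of Remark~\ref{rem:domain}}

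\begin{proof}
{\bf Removing the prior.} We use the following case of Fan's minimax theorem \cite{fan}. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. Let $\Phi:\mathcal X\times\mathcal Y\to\R$ be affine in each variable and upper semicontinuous in the first. Then $\inf_{\mathcal Y}\max_{\mathcal X}\Phi=\max_{\mathcal X}\inf_{\mathcal Y}\Phi$.

Fix $r\in[r_{\min},\kappa]$. Let $\mathcal X$ be the set of probability measures on $K_r$, with the weak topology. Let $\mathcal Y$ be the set of failure functions
\[
f\mapsto\PP_f\big(\|\hat v-\nabla f(0)\|\ge r/(6\kappa)\big)
\]
of algorithms with $2kn$ evaluations. It is convex, since algorithms can be randomized. Let $\Phi$ be the integral of the function against the measure. Lemma~\ref{lem:usc} gives the required semicontinuity. By Lemma~\ref{lem:decode}, the common value is at most $0.1$. So one algorithm has failure probability at most $0.2$ on every $f\in K_r$.

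{\bf Estimating a gradient of $F$.} Let $F\in\FF_1$, and let $x$ satisfy $\|\nabla F(x)\|\le r$. Then $f=F(x+\cdot)-F(x)$ belongs to $K_r$. To simulate an evaluation of $f$ at $x'$, subtract the mean of two evaluations of $F$ at $x$ from the mean of two evaluations at $x+x'$. The resulting noise is exactly $\NN(0,\vartheta^2)$.

For $\delta'\in(0,1)$, run the estimator $\lceil6\log(1/\delta')\rceil$ times. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta'$. Choose an estimate that is within $r/(3\kappa)$ of more than half of the estimates. On that event, such an estimate exists, and it is within $r/(2\kappa)$ of $\nabla F(x)$.

{\bf Gradient descent.} Put $x^{(0)}=0$ and $r_j=\kappa(1-\frac1{2\kappa})^j$. Note that $\|\nabla F(0)\|\le\kappa=r_0$. As long as $r_j\ge r_{\min}$, compute an estimate $\hat v_j$ at $x^{(j)}$ with $r=r_j$, and set
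\[
x^{(j+1)}=x^{(j)}-\hat v_j/\kappa.
\]
There are at most $N=4\kappa\log(\kappa/\e)$ steps. We take $\delta'=\delta/N$.

The map $\Psi(x)=x-\nabla F(x)/\kappa$ is $(1-1/\kappa)$-Lipschitz by (A1). Hence
\[
\|\nabla F(\Psi(x))\|=\kappa\|\Psi(x)-\Psi(\Psi(x))\|\le(1-1/\kappa)\|\nabla F(x)\|.
\]
If $\|\nabla F(x^{(j)})\|\le r_j$ and step $j$ succeeds, it follows that
\[
\|\nabla F(x^{(j+1)})\|\le(1-1/\kappa)r_j+\frac{r_j}{2\kappa}=r_{j+1}.
\]
So, with probability at least $1-\delta$, the last point $\tilde x$ satisfies $\|\nabla F(\tilde x)\|\le r_{\min}$. By Eq.~\eqref{eq:basic} and Lemma~\ref{lem:scales},
\[
\Reg_F(\tilde x)\le r_{\min}^2=\Lambda^{2J+4}m^{2/d}\e\le L\,m^{2/d}\e.
\]
The number of evaluations is at most $8knN\lceil6\log(N/\delta)\rceil$. For large $C$, this is at most $\Lambda n\log^2(\kappa/(\e\delta))$.

{\bf Location of the search points.} Suppose that $A$ evaluates only in the ball of radius $R$. Then the algorithm of Lemma~\ref{lem:decode} evaluates $f$ only within radius $R+\rho+8\lambda_1r\le R+1$, and we restrict $\mathcal Y$ to such algorithms. While the steps succeed,
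\[
\|x^{(j+1)}-x^*\|\le(1-1/\kappa)\|x^{(j)}-x^*\|+\frac1{2\kappa},
\]
so $\|x^{(j)}-x^*\|\le1$ and $\|x^{(j)}\|\le2$. We may therefore stop whenever $\|x^{(j)}\|>2$. All search points then lie within radius $R+3$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:slope}}

\begin{proof}
Since $s^*(SR)\le0$, we may assume $s+2\mu/d<0$. Fix $s'>s$ with $s'+2\mu/d<0$. Pad the lists so that they have deterministic sizes $m_n=n^{\mu+o(1)}$ with $m_n\to\infty$.

The set $X=\{F\in\FF:\|x^*\|<1\}$ is nonempty and open in $\FF$, so it is a Baire space. Let
\[
X_N=\Big\{F\in X:\ \PP_F\big(\min_{x\in\mathcal L_n}\Reg_F(x)\le n^{s'}\big)\ge\tfrac12\ \text{ for all }n\ge N\Big\}.
\]
These sets are closed in $X$ by Lemma~\ref{lem:usc}, and they cover $X$ by hypothesis. So some $X_N$ contains a neighborhood in $\FF$ of some function $F_0$. By (A3), we may translate this neighborhood and the algorithm so that the optimum of $F_0$ is $0$.

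In the definition of $\VV$, the function $H$ ranges over a compact set. Moreover $\Lambda\to\infty$ as $m=m_n\to\infty$. So $\VV$ lies in the neighborhood for all large $n$. Apply Theorem~\ref{thm:list}(c) with $\e=n^{s'}$ and $\delta=1/n$. We obtain an algorithm $A_n$ with at most $n^{1+o(1)}$ evaluations whose regret is at most $n^{s'+2\mu/d+o(1)}$, with probability at least $1-1/n$, on every $F\in\FF_1$.

Run the algorithms $A_{2^i}$ one after another, for all large $i$, and always recommend the output of the last completed run. Run $i+1$ ends by time $2^{i(1+o(1))}$. By the Borel--Cantelli lemma, a.s.\ only finitely many runs fail. So $s(SR)\le s'+2\mu/d$ a.s.\ on every $F\in\FF_1$. Letting $s'$ decrease to $s$ completes the proof.
\end{proof}

\end{document}
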